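\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\FDR}{FDR}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Hnull}{\mathscr{H}_0}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{specif}{Specification}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{flushleft}
{\Large\textbf{An extremal proof of FDR control for cross-weighted multiple testing}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Summary}
The Benjamini-Hochberg procedure can gain power from hypothesis weights that are learned from the data. The main theorem of Ignatiadis and Huber states that, for independent null p-values, it still controls the false discovery rate (FDR) in finite samples if the weights are learned out of fold from censored p-values. We give a one-paragraph proof of this theorem under its original assumptions. We vary one null p-value and consider the largest number of discoveries that can accompany its rejection. A single inequality, read off from the rejection rule, then bounds both the numerator and the denominator of that hypothesis's contribution to the FDR. The proof uses no auxiliary run with a p-value set to zero, no monotonicity in the p-values, no martingale and no cited lemma. A few more lines give the theorem for the null proportion adaptive procedure.

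\bigskip
\noindent\textbf{Keywords:} Benjamini-Hochberg, censoring, cross-weighting, False Discovery Rate, Independent Hypothesis Weighting

\section{Introduction}
When many hypotheses are tested at once, some are usually more promising than others. A weighted procedure expresses this by giving each p-value $P_i$ its own threshold:
\begin{equation}
\label{eq:intro}
\text{Reject } H_i \;\;\Longleftrightarrow\;\; P_i \leq \tau \wedge (W_i\, \hat t\,).
\end{equation}
Here $W_i$ is a weight, $\hat t$ is a common data-driven cutoff, $\tau$ is a fixed cap and $a\wedge b=\min\{a,b\}$. Good weights are seldom known beforehand, so one would like to estimate them with the help of covariates $X_i$. This complicates the analysis. A p-value now affects $\hat t$ directly, and also through the weights of the other hypotheses.

\subsection{Independent Hypothesis Weighting and the extremal argument}
Independent Hypothesis Weighting (IHW) splits the hypotheses into folds and learns the weights of each fold from the others \citep{ikzh}. \citet[Theorem 1]{ih} proved that, with the cutoff of \citet{bh} (BH), IHW controls the FDR if the values of all p-values $\leq\tau$ are hidden from the learner.

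Our proof rests on one choice. Fix all data except a null p-value $P_i$, and let $k$ be the \emph{largest} number of discoveries over all values of $P_i$ at which $H_i$ is rejected. All these values lie below the $k$-th BH threshold of $H_i$. This fact is used twice: it shows that $H_i$ is rejected with probability at most $\alpha W_ik/m$, and that there are at least $k$ discoveries whenever it is. The two factors of $k$ cancel.

\subsection{Related work}
Weighted BH is due to \citet{grw}, and its $\tau$-censored form to \citet{lb}. The proof of \citet{ih} adapts that of \citet{lb}. Both use the replacement (leave-one-out) method, which compares the procedure with a second run in which $P_i$ is set to zero. For unweighted BH, short proofs of this type are given by \citet{fz} and \citet{wang}. We keep from this method the idea of treating one null at a time with the other data fixed. The other standard tools are optional stopping \citep{sts} and the super-uniformity lemma \citep{br,pfilter}.

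The closest later work is by \citet{zz}, who study $\tau$-censored BH with leave-one-out weights and a budget that holds in expectation, and by \citet{iwr}, who view such weights as compound e-values. Theorems~\ref{thm:main} and~\ref{thm:storey} below belong to \citet{ih}. Our contribution is the extremal choice of $k$ and the proof that results from it.

\subsection{Outline}
Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:storey} treats null proportion adaptivity. Section~\ref{sec:relations} compares the proof with earlier ones, and Section~\ref{sec:disc} discusses the role of each assumption.

\section{Cross-weighted multiple testing}
\label{sec:main}
We observe pairs $(P_i,X_i)$ for $i\in[m]=\{1,\dotsc,m\}$, with $P_i\in[0,1]$ and $X_i$ in an arbitrary measurable space. Let $\Hnull\subset[m]$ index the nulls. A procedure with $R$ discoveries has
\begin{equation}
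\label{eq:fdr}
\FDR=\sum_{i\in\Hnull}\EE\left[\frac{\ind(H_i\text{ rejected})}{R\vee1}\right].
\end{equation}

\begin{defn}[$\tau$-censored, weighted BH]
\label{defn:bh}
Fix $\alpha\in(0,1)$ and $\tau\in(0,1]$. Given weights $W_j\geq0$, define for integers $k\geq0$
\[
N(k)=\#\left\{j\in[m]:\;P_j\leq\tau\wedge\frac{\alpha W_jk}{m}\right\},
\qquad R=\max\{k:\;N(k)\geq k\}.
\]
The procedure is rule~\eqref{eq:intro} with $\hat t=\alpha R/m$.
\end{defn}
The number of discoveries is $N(R)$, and it equals $R$ because $R\leq N(R)\leq N(R+1)\leq R$.

\subsection{Assumptions on the data and on the weights}
The following conditions are those of \citet{ih}.

\begin{assumption}[Independent nulls]
\label{ass:indep}
\leavevmode
\begin{enumerate}[nosep,label=(\alph*)]
\item The pairs $(P_i,X_i)$, $i\in\Hnull$, are mutually independent, and their collection is independent of the collection of non-null pairs.
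\item Each null $P_i$ is independent of $X_i$.
\item Each null $P_i$ is super-uniform: $\PP[P_i\leq t]\leq t$ for $t\in[0,1]$.
\end{enumerate}
\end{assumption}

Write $D_{-i}=((P_j)_{j\neq i},(X_j)_{j\in[m]})$ for all data except $P_i$. For a null $i$, part (a) makes $(P_i,X_i)$ independent of the other pairs, and part (b) separates $P_i$ from $X_i$. Hence
\begin{equation}
\label{eq:indep}
P_i\text{ is independent of }D_{-i}\qquad\text{for }i\in\Hnull.
\end{equation}

The folds $I_1,\dotsc,I_K$ partition $[m]$. They are chosen independently of the data, so we condition on them throughout. The weights are computed from the data by a measurable rule with two properties.

\begin{specif}[Honesty]
\label{spec:honest}
For each fold $I_\ell$, the weights $(W_i)_{i\in I_\ell}$ are non-negative, sum to $|I_\ell|$, and are functions of $(P_j)_{j\notin I_\ell}$ and $(X_j)_{j\in[m]}$.
\end{specif}

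\begin{specif}[$\tau$-censoring]
\label{spec:cens}
All weights are functions of $(P_j\ind(P_j>\tau))_{j\in[m]}$ and $(X_j)_{j\in[m]}$.
\end{specif}

\subsection{Finite-sample FDR control}

\begin{thm}[FDR control of IHW-BH; {\citealp[Theorem 1]{ih}}]
\label{thm:main}
Under Assumption~\ref{ass:indep} and Specifications~\ref{spec:honest} and~\ref{spec:cens}, the procedure of Definition~\ref{defn:bh} satisfies
\[
\FDR\leq\frac{\alpha}{m}\sum_{i\in\Hnull}\EE[W_i]\leq\alpha.
\]
\end{thm}

\begin{proof}
Take $i\in\Hnull$ and fix $D_{-i}$, so that everything is a function of the value $p$ of $P_i$. By censoring, the weights equal one and the same vector $(w_1,\dotsc,w_m)$ for all $p\leq\tau$. Let $A\subset[0,\tau]$ be the set of $p$ at which $H_i$ is rejected (it contains $0$), and let $k\geq1$ be the largest value of $R$ on $A$. By the rejection rule,
\begin{equation}
\label{eq:key}
p\leq\tau\wedge\frac{\alpha w_ik}{m}\qquad\text{for all }p\in A.
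\end{equation}
So $i$ is counted in $N(k)$ at every $p\in A$. The other p-values and their weights do not vary on $A$, and therefore $N(k)$ is constant on $A$. It is at least $k$ at a point where $R=k$, hence on all of $A$. By the definition of $R$, this gives $R\geq k$ on $A$. Now integrate against the law $\mu_i$ of $P_i$, as~\eqref{eq:indep} permits, and use~\eqref{eq:key} again together with super-uniformity:
\begin{equation}
\label{eq:share}
\EE\left[\frac{\ind(H_i\text{ rejected})}{R\vee1}\;\middle|\;D_{-i}\right]
=\int_A\frac{d\mu_i}{R}\;\leq\;\frac{\mu_i(A)}{k}\;\leq\;\frac{\alpha w_i}{m}.
\end{equation}
By honesty, $W_i$ does not depend on $p$ at all, so $w_i=W_i$. Take expectations, sum as in~\eqref{eq:fdr}, and use $\sum_{i=1}^m W_i=m$.
\end{proof}

\begin{remark}[The argument is lossless]
If $p$ satisfies the inequality in~\eqref{eq:key}, the same count gives $R\geq k$, so $H_i$ is rejected. Thus $A=[0,\tau\wedge(\alpha w_ik/m)]$, and $R=k$ on $A$. If the null p-values are uniform and their weights never exceed $\tau/\alpha$, then~\eqref{eq:share} is an equality, because $k\leq m$. In that case $\FDR=(\alpha/m)\sum_{i\in\Hnull}\EE[W_i]$.
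\end{remark}

\begin{example}[Where censoring is needed]
Censoring enters the proof only to keep the weights constant on $A$. The counterexample of M.~Sklar \citep[Supplement S1.3]{ih} shows what happens otherwise. Take four independent uniform p-values, folds $\{1,2\}$ and $\{3,4\}$, and $\tau=1$. Let $(W_3,W_4)$ be $(2,0)$ if $P_1\in[\alpha/2,\alpha]$ and $(0,2)$ if not, and define $(W_1,W_2)$ from $P_3$ in the same way. These weights are honest but not censored. Take $i=1$ and fix $P_2>0$, $P_3\in[\alpha/2,\alpha]$ and $P_4>\alpha$. Then $A=[0,\alpha]$ and $k=2$, but $R=1$ for $p<\alpha/2$. The integral in~\eqref{eq:share} equals $3\alpha/4$, which exceeds $\alpha W_1/m=\alpha/2$.
\end{example}

\section{Extension to null proportion adaptivity}
\label{sec:storey}
The first bound of Theorem~\ref{thm:main} involves only the weight spent on nulls. IHW-Storey estimates this amount in each fold and enlarges the weights accordingly. Fix $\tau'\in[\tau,1)$, and put $B_j=\ind(P_j>\tau')$ and $M_\ell=\max_{j\in I_\ell}W_j\geq1$. The adaptive weights are
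\[
W_i^{\text{Storey}}=\frac{|I_\ell|\,(1-\tau')\,W_i}{M_\ell+\sum_{j\in I_\ell}W_jB_j},\qquad i\in I_\ell.
\]

\begin{thm}[FDR control of IHW-Storey; {\citealp[Theorem 2]{ih}}]
\label{thm:storey}
Under the conditions of Theorem~\ref{thm:main}, the procedure of Definition~\ref{defn:bh} with weights $W_i^{\text{Storey}}$ satisfies $\FDR\leq\alpha$.
\end{thm}

The original proof bounds each null's expected weight with the inverse binomial lemma of \citet{pfilter}. It is easier to bound the sum over the nulls, as \citet{zz} and \citet{iwr} observed, and we claim no novelty for that step.

\begin{proof}
The derivation of~\eqref{eq:share} applies to any non-negative, $\tau$-censored weights. The adaptive weights are of this kind, since $\tau'\geq\tau$. Take $i\in\Hnull\cap I_\ell$ and let
\[
S_i=M_\ell+\sum_{j\in I_\ell\setminus\{i\}}W_jB_j.
\]
By honesty, $W_i$ and $S_i$ are functions of $D_{-i}$. When $P_i\leq\tau$ we have $B_i=0$, so the adaptive weight of $H_i$ is $|I_\ell|(1-\tau')W_i/S_i$. Also $1-\tau'\leq\EE[B_i\mid D_{-i}]$, by~\eqref{eq:indep} and super-uniformity. Hence~\eqref{eq:share} yields
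\[
\EE\left[\frac{\ind(H_i\text{ rejected})}{R\vee1}\right]
\leq\frac{\alpha|I_\ell|}{m}\,\EE\left[\frac{(1-\tau')W_i}{S_i}\right]
\leq\frac{\alpha|I_\ell|}{m}\,\EE\left[\frac{W_iB_i}{S_i}\right].
\]
Each $S_i$ is positive and at least $\sum_{j\in I_\ell}W_jB_j$, so the ratios $W_iB_i/S_i$ sum to at most $1$ over the nulls of the fold. Therefore $\FDR\leq\sum_\ell\alpha|I_\ell|/m=\alpha$.
\end{proof}

\section{Further relations to previous proofs}
\label{sec:relations}

\subsection{The proof of Ignatiadis and Huber}
The original proof \citep[Supplement S1.2]{ih} introduces the number $k_i$ of discoveries made after $P_i$ is set to zero, and shows that $R=k_i$ when $H_i$ is rejected. It then conditions on the event $\{P_i\leq\tau\}$, the weights, the covariates, the other p-values and the censoring indicators. This produces a factor $1/\PP[P_i\leq\tau]$, so nulls for which that probability vanishes are set aside. After marginalizing in two stages, the factor is cancelled by a lemma on the independence of p-values and weights. In Section~\ref{sec:main}, the single integral~\eqref{eq:share} replaces all of this conditioning, and the factor never arises.

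\subsection{The replacement argument at its shortest}
Much of that bookkeeping can be removed within the replacement method. A more demanding benchmark is therefore the second proof in \citet[Section 2]{wang}, carried over to censored weights with $D_{-i}$ fixed.\footnote{We have not inspected the proofs in \citet{zz} or in Appendix A of \citet{iwr}, where censoring is treated. Our account of both follows the main text of the latter paper. The benchmark is the shortest replacement proof we know how to write.} After noting that the weights are constant on $[0,\tau]$, it has four steps:
\begin{enumerate}[nosep,label=(\roman*)]
\item run the procedure with $P_i$ set to zero, obtaining $k_i$ discoveries;
\item show that $R\leq k_i$ on $A$, because lowering $P_i$ within $[0,\tau]$ cannot lower any of the counts;
\item show that $R\geq k_i$ on $A$, because $i$ is still counted in $N(k_i)$;
\item integrate over $P_i$.
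\end{enumerate}
Our proof consists of the analogues of (iii) and (iv). The extremal choice replaces (i) and makes (ii) true by definition, so a two-sided identity between two runs becomes a one-sided bound. The saving over this benchmark is smaller than the saving over the original proof, and the two arguments are close relatives. In hindsight $k=k_i$, but the proof never needs to know where the maximum is attained.

\subsection{Super-uniformity lemmas and martingales}
Another route shows that $p\mapsto R\,\ind(p\leq\tau)$ is non-increasing. It then invokes the inequality $\EE[\ind(U\leq cg(U))/g(U)]\leq c$, valid for super-uniform $U$, non-increasing $g\geq0$ and $c>0$, with $0/0=0$ \citep[Lemma 3.2]{br}. A self-contained version must prove both the monotonicity and this inequality. The route of \citet{sts} requires a backward martingale, a stopping time and the optional stopping theorem. The proof of Theorem~\ref{thm:main} uses none of these. With $W_i\equiv1$ and $\tau=1$, it is also a proof of the classical BH theorem for independent super-uniform nulls.

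\section{Discussion}
\label{sec:disc}
In the proof of Theorem~\ref{thm:main}, each condition has one task. Independence lets us vary $P_i$ with the other data fixed. Censoring keeps the weights constant on $A$. Super-uniformity bounds the probability of $A$ by its right endpoint. Honesty identifies $w_i$ with $W_i$ and supplies the budget.

The folds play no further part. The same proof covers any non-negative, $\tau$-censored weights such that each null $W_i$ is a function of $D_{-i}$ and $\sum_{i\in\Hnull}\EE[W_i]\leq m$, in line with the leave-one-out weights of \citet{zz}. It does rely on~\eqref{eq:indep}. The separate results of \citet{ih} on Bonferroni and Benjamini-Yekutieli procedures with dependence inside folds are outside its scope.

\end{document}
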